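\documentclass[final,authoryear,1p,times]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\G}{\widehat{\mathbb{G}}_{m}}
\newcommand{\Gzero}{\widehat{\mathbb{G}}_{0,m}}
\newcommand{\Gj}{\widehat{\mathbb{G}}_{j,m}}
\newcommand{\tbh}{\hat{t}_m}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the central limit theorem for the false discovery proportion under Gaussian equi-correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delattre and Roquain proved that, for $m$ Gaussian test statistics with a common correlation $\rho_m\to 0$, the false discovery proportion of the Benjamini-Hochberg procedure is asymptotically normal, at rate $m^{1/2}$ if $m\rho_m$ converges and at rate $\rho_m^{-1/2}$ if $m\rho_m\to\infty$. We give a short proof of the whole statement, negative correlations included. It uses neither weak convergence of processes nor Hadamard differentiability. Its tools are Kolmogorov's maximal inequality, the mean value theorem and the central limit theorem for real i.i.d.\ variables.
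\end{abstract}

\end{frontmatter}

\section{Introduction}

The false discovery proportion (FDP) of a multiple testing procedure is the fraction of its rejections that are wrong. The procedure of \cite{BH1995} (BH) is designed to bound the mean of this fraction, and the value of such a bound for a single data set depends on the size of the fluctuations. For $m$ independent tests, \cite{Neu2008} showed that these fluctuations are asymptotically Gaussian and of order $m^{-1/2}$, by applying the functional delta method to the empirical distribution functions (e.c.d.f.'s) of the $p$-values. Still under independence, \cite{Izm2018,Izm2020} gave a simpler argument, in which the weak convergence of the empirical process is combined with a limit theorem for randomly stopped processes.

For Gaussian statistics with equi-correlation $\rho_m\to0$, the limit law was found by \cite{DR2011}. They prove a joint functional limit theorem for the null and alternative e.c.d.f.'s, and then use the Hadamard differentiability of the BH threshold, due to \cite{Neu2008}. The only other proof that we know is in \cite{DR2016}. It covers many more covariance matrices and treats the two e.c.d.f.'s separately, but it also rests on a functional limit theorem and on the differentiability of the threshold. The same scheme is followed by \cite{KO2021} for factor models.

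In this paper, we prove the theorem of \cite{DR2011} without either ingredient. Two observations make this possible:
\begin{itemize}
\item[\textbullet] up to a constant, the FDP of the BH procedure is exactly the product of a martingale, read at a random point, and of a ratio of two Gaussian tail probabilities. The first factor carries the sampling noise and the second one carries the correlation, whatever its sign;
\item[\textbullet] at the order of the fluctuations, each factor depends on the threshold only through its limit. Hence we need no expansion of the threshold, and not even a rate of convergence.
\end{itemize}

The devices that we combine are known. The starting identity \eqref{fdp-ratio} appears in \citet[Section~4.3]{DR2016}, who also note that the derivative of the FDP involves only the nulls; see \cite{Sun2026} for a recent use. The martingale is the one with which \cite{STS2004} computed the mean of the FDP under independence. Consistency results for the BH threshold go back to \cite{GW2002} and \cite{STS2004}. Removing a random index with a maximal inequality is the idea of \cite{Ans1952} and \cite{Ren1957}.

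Section~\ref{sec:model} recalls the model and the theorem. Section~\ref{sec:proof} contains the proof, which goes through a statement on arbitrary consistent thresholds. Section~\ref{sec:discuss} compares the argument with the functional approach.

\section{Setting and main result}\label{sec:model}

Fix $\mu>0$ and $\pi_0,\alpha\in(0,1)$. The observation $X=(X_1,\dots,X_m)$ is a Gaussian vector with means $\tau_i\in\{0,\mu\}$, unit variances, and $\cov(X_i,X_k)=\rho_m\in[-(m-1)^{-1},1]$ for $i\neq k$. For $j\in\{0,1\}$, put $I_j=\{i:\tau_i=j\mu\}$ and $m_j=|I_j|$. The set $I_0$ indexes the true nulls, and we assume $m_0=\lfloor m\pi_0\rfloor$.

Let $\varphi$ be the standard Gaussian density and let $\Phi(z)=\int_z^\infty\varphi$ be its \emph{upper} tail. The $p$-values are $p_i=\Phi(X_i)$, and we write
\[
\Gj(t)=\frac1{m_j}\sum_{i\in I_j}\ind{p_i\le t},\qquad
\G(t)=\frac1m\sum_{i=1}^m\ind{p_i\le t},
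\]
and $G(t)=\pi_0t+(1-\pi_0)\Phi(\Phi^{-1}(t)-\mu)$. The BH procedure at level $\alpha$ rejects the $i$th null when $p_i\le\tbh$. Its threshold and its FDP are
\[
\tbh=\max\{t\in[0,1]:\alpha\G(t)\ge t\},\qquad
\FDP_m=\frac{m_0\,\Gzero(\tbh)}{\big(m\,\G(\tbh)\big)\vee1}.
\]
Convergence in distribution is denoted by $\leadsto$.

\begin{theorem}[\citealp{DR2011}]\label{main-th}
The equation $G(t)=t/\alpha$ has exactly one solution $t^\star$ in $(0,1)$. Moreover,
\begin{itemize}
\item[(i)] if $m\rho_m\to\theta\in[-1,+\infty)$, then
\[
\sqrt m\,(\FDP_m-\pi_0\alpha)\leadsto
\mathcal N\left(0,\ \pi_0\alpha^2\frac{1-t^\star}{t^\star}
+\theta\,\frac{\pi_0^2\alpha^2}{2\pi(t^\star)^2}\,e^{-(\Phi^{-1}(t^\star))^2}\right);
\]
\item[(ii)] if $m\rho_m\to+\infty$ and $\rho_m\to0$, then
\[
\rho_m^{-1/2}(\FDP_m-\pi_0\alpha)\leadsto
\mathcal N\left(0,\ \frac{\pi_0^2\alpha^2}{2\pi(t^\star)^2}\,e^{-(\Phi^{-1}(t^\star))^2}\right).
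\]
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{main-th}}\label{sec:proof}

Put $a_m=\sqrt m$ in case (i) and $a_m=\rho_m^{-1/2}$ in case (ii). In both cases,
\[
a_m\to\infty,\qquad a_m=O(\sqrt m),\qquad a_m\rho_m\to0 .
\]
We take $m$ large enough that $a_m$ is defined, $\rho_m<1$ and $m_0\geq1$.

\subsection{A result for any consistent threshold}\label{sec:gen}

\begin{theorem}\label{th-gen}
Let $t\in(0,1)$, $z=\Phi^{-1}(t)$ and $h=\varphi(z)/t$. Set $v(t)=(1-t)/(\pi_0t)+\theta h^2$ in case (i) and $v(t)=h^2$ in case (ii). Then
\begin{itemize}
\item[(a)] $\G(t)\to G(t)$ in probability;
\item[(b)] for any statistics $T_m=T_m(X)\in(0,1)$ tending to $t$ in probability,
\[
a_m\left(\frac{\Gzero(T_m)}{T_m}-1\right)\leadsto\mathcal N(0,v(t)).
\]
\end{itemize}
\end{theorem}

We first deduce Theorem~\ref{main-th}. The derivative $G'(t)=\pi_0+(1-\pi_0)e^{\mu\Phi^{-1}(t)-\mu^2/2}$ is strictly decreasing and tends to $+\infty$ at $0$. Its average over $(0,t)$, which is $G(t)/t$, therefore decreases strictly and continuously from $+\infty$ to $G(1)=1<1/\alpha$. So $t^\star$ exists and is unique, and
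\begin{equation}\label{sign}
\alpha G(t)>t\ \text{ on }(0,t^\star),\qquad \alpha G(t)<t\ \text{ on }(t^\star,1].
\end{equation}

The number $s=\alpha\G(\tbh)$ satisfies $s\ge\tbh$, hence $\alpha\G(s)\ge s$, hence $s\le\tbh$ by maximality. Thus $\tbh=\alpha\G(\tbh)\le\alpha$, and
\begin{equation}\label{fdp-ratio}
\FDP_m=\alpha\,\frac{m_0}{m}\,\frac{\Gzero(\tbh)}{\tbh}\qquad\text{on }\{\tbh>0\}.
\end{equation}

Next, $\tbh\to t^\star$ in probability. Indeed, for $0<t<t^\star$, (a) and \eqref{sign} give $\P(\tbh\ge t)\ge\P(\alpha\G(t)\ge t)\to1$. For the other side, let $u=\inf\{t\ge0:\P(\tbh\le t)\to1\}$, so that $u\le\alpha$. If $u<t<1$ and $\varepsilon>0$, then by (a), with probability tending to one,
\[
\tbh=\alpha\G(\tbh)\le\alpha\G(t)\le\alpha G(t)+\varepsilon .
\]
Hence $u\le\alpha G(t)+\varepsilon$. Letting $\varepsilon\downarrow0$ and $t\downarrow u$ gives $u\le\alpha G(u)$, so $u\le t^\star$ by \eqref{sign}.

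We can now apply (b) with $T_m=\tbh$ on $\{\tbh>0\}$ and $T_m=t^\star$ elsewhere. Since $\P(\tbh>0)\to1$ and $a_m|m_0/m-\pi_0|\le a_m/m\to0$, identity \eqref{fdp-ratio} yields
\[
a_m(\FDP_m-\pi_0\alpha)\leadsto\mathcal N\big(0,\pi_0^2\alpha^2v(t^\star)\big).
\]
As $\varphi(z)^2=e^{-z^2}/(2\pi)$, this is Theorem~\ref{main-th}. \qed

\subsection{Proof of Theorem~\ref{th-gen}}\label{sec:proofgen}

Let $\xi_1,\dots,\xi_m$ be i.i.d.\ $\mathcal N(0,1)$ variables, with average $\overline\xi$. Only the law of $X$ matters, so we may take
\begin{equation}\label{repr}
X_i=\tau_i+\sigma_m\xi_i+W_m,\qquad W_m=\kappa_m\overline\xi,
\end{equation}
where $\sigma_m=\sqrt{1-\rho_m}$ and $\kappa_m=\sqrt{1+(m-1)\rho_m}-\sigma_m$. Indeed, $2\sigma_m\kappa_m+\kappa_m^2=m\rho_m$, so the covariances of \eqref{repr} are $\sigma_m^2\ind{i=k}+\rho_m$. (This is the representation of \cite{DR2011}, with $\sqrt m\,\overline\xi$ in place of their extra Gaussian variable.)

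The variable $W_m$ has law $\mathcal N(0,\kappa_m^2/m)$. In case (i), $\kappa_m\to\kappa=\sqrt{1+\theta}-1$, while in case (ii), $\kappa_m^2/(m\rho_m)\to1$. Also, $|\sigma_m-1|\le|\rho_m|$. Hence, in both cases,
\begin{equation}\label{orders}
W_m=O_P(1/a_m),\qquad \sigma_m=1+o(1/a_m).
\end{equation}

For $j\in\{0,1\}$ and $x\in\R$, define
\begin{equation}\label{def-M}
M_{j,m}(x)=\frac1{m_j\,\Phi(x)}\sum_{i\in I_j}\ind{\xi_i\ge x}.
\end{equation}
For $s\in(0,1)$, the inequality $p_i\le s$ means $X_i\ge\Phi^{-1}(s)$, so
\begin{equation}\label{ecdf}
\Gj(s)=M_{j,m}(x)\,\Phi(x)\qquad\text{at }x=\big(\Phi^{-1}(s)-j\mu-W_m\big)/\sigma_m .
\end{equation}
Take $s=t$. By \eqref{orders}, this point $x$ tends to $z-j\mu$ in probability, and Lemma~\ref{lem} below shows that $M_{j,m}(x)\to1$ in probability. Thus $\Gj(t)\to\Phi(z-j\mu)$ in probability, which proves (a).

For (b), put $z_m=\Phi^{-1}(T_m)$ and $x_m=(z_m-W_m)/\sigma_m$. Both tend to $z$ in probability, and \eqref{ecdf} gives the factorization
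\begin{equation}\label{factor}
\frac{\Gzero(T_m)}{T_m}=M_{0,m}(x_m)\times\frac{\Phi(x_m)}{\Phi(z_m)} .
\end{equation}
By Lemma~\ref{lem}, the first factor is $1+D_m+o_P(m^{-1/2})$, where $D_m=M_{0,m}(z)-1=O_P(m^{-1/2})$. For the second factor, \eqref{orders} gives $z_m-x_m=W_m+(\sigma_m-1)x_m=W_m+o_P(1/a_m)$. By the mean value theorem and the continuity of $\varphi$,
\[
\frac{\Phi(x_m)}{\Phi(z_m)}=1+\frac{\varphi(z)+o_P(1)}{T_m}\,(z_m-x_m)=1+hW_m+o_P(1/a_m).
\]
Multiplying the two expansions, we get
\begin{equation}\label{linear}
a_m\left(\frac{\Gzero(T_m)}{T_m}-1\right)=a_mD_m+h\,a_mW_m+o_P(1).
\end{equation}

In case (ii), $a_mD_m=O_P((m\rho_m)^{-1/2})=o_P(1)$, and $a_mW_m$ is centered Gaussian with variance tending to $1$. The limit of \eqref{linear} is therefore $\mathcal N(0,h^2)$.

In case (i), since $m_0/m\to\pi_0$ and $\kappa_m\to\kappa$, the right-hand side of \eqref{linear} equals
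\[
\frac1{\sqrt m}\sum_{i\in I_0}\left(\frac{\ind{\xi_i\ge z}-t}{\pi_0t}+h\kappa\,\xi_i\right)
+\frac1{\sqrt m}\sum_{i\in I_1}h\kappa\,\xi_i+o_P(1).
\]
The two sums are independent, and each has centered i.i.d.\ terms whose law does not depend on $m$. By the central limit theorem, the limit is a centered Gaussian law. Since $\E[\xi_1\ind{\xi_1\ge z}]=\varphi(z)=ht$, its variance is
\[
\pi_0\left(\frac{1-t}{\pi_0^2t}+\frac{2h^2\kappa}{\pi_0}+h^2\kappa^2\right)+(1-\pi_0)h^2\kappa^2
=\frac{1-t}{\pi_0t}+(2\kappa+\kappa^2)h^2 .
\]
This is $v(t)$, because $2\kappa+\kappa^2=\theta$. \qed

\subsection{The martingale at a random point}\label{sec:lemma}

The remaining lemma concerns only the i.i.d.\ variables $\xi_i$.

\begin{lemma}\label{lem}
Let $j\in\{0,1\}$ and $x\in\R$, and let $M_{j,m}$ be given by \eqref{def-M}. Then $M_{j,m}(x)=1+O_P(m^{-1/2})$. If $x_m\to x$ in probability, where $x_m$ may depend on the $\xi_i$'s in any way, then
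\[
M_{j,m}(x_m)=M_{j,m}(x)+o_P(m^{-1/2}).
\]
\end{lemma}

We use Kolmogorov's maximal inequality in its martingale form \citep[Chapter~VII]{Doob1953}: a square integrable martingale $S_1,\dots,S_K$ satisfies $\P(\max_k|S_k|>\varepsilon)\le\varepsilon^{-2}\,\E S_K^2$ for all $\varepsilon>0$. By refining a finite grid, the same bound holds for a left-continuous martingale indexed by a compact interval.

Write $n=m_j$ and $M=M_{j,m}$. Let $y<y'$, and condition on the indicators $\ind{\xi_i\ge w}$, $w\le y$, $i\in I_j$. The conditional probability of $\{\xi_i\ge y'\}$ is then $\ind{\xi_i\ge y}\,\Phi(y')/\Phi(y)$. So $M$ is a martingale, and its paths are left-continuous. The sum in \eqref{def-M} is binomial, whence
\[
\E M(y)=1,\qquad n\var M(y)=1/\Phi(y)-1 .
\]
As $n/m$ has a positive limit, this proves the first claim.

Now fix $\varepsilon,\delta>0$ and consider the martingale $S(y)=\sqrt n\,\{M(y)-M(x-\delta)\}$ on $[x-\delta,x+\delta]$. Martingale increments are orthogonal, so $\E S(x+\delta)^2=1/\Phi(x+\delta)-1/\Phi(x-\delta)$. When $|x_m-x|\le\delta$, we have $\sqrt n\,|M(x_m)-M(x)|\le2\sup|S|$. Therefore
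\[
\P\big(\sqrt n\,|M(x_m)-M(x)|>2\varepsilon\big)\le\P(|x_m-x|>\delta)
+\frac1{\varepsilon^2}\left(\frac1{\Phi(x+\delta)}-\frac1{\Phi(x-\delta)}\right).
\]
Letting $m\to\infty$ and then $\delta\to0$ proves the second claim. \qed

\section{Discussion: comparison with the functional approach}\label{sec:discuss}

The proof of \cite{DR2011} uses Donsker's theorem for the two e.c.d.f.'s jointly with $\overline\xi$, a random time change handled by Skorokhod's representation theorem, Taylor expansions that are uniform on $[0,1]$, the Hadamard derivative of the BH threshold, and the functional delta method. At the end of that computation, the derivative of the threshold and the limit process of the alternatives both cancel. With \eqref{fdp-ratio} and \eqref{factor}, they never appear. The alternative $p$-values are used only through the pointwise law of large numbers of Theorem~\ref{th-gen}(a), and the only uniform estimate is the maximal inequality in Section~\ref{sec:lemma}.

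Negative correlations need no separate treatment. When $\rho_m<0$, the errors cannot be written as i.i.d.\ variables plus an independent common shift. Our argument does not ask for this: the shift $W_m$ in \eqref{repr} is a function of the $\xi_i$'s, and Lemma~\ref{lem} does not require $x_m$ to be a stopping time. The boundary case $\theta=-1$ is simply $\kappa=-1$.

The functional approach does give more than Theorem~\ref{main-th}. It describes the whole empirical process, and it gives the limit law of the FDP for other Hadamard differentiable thresholds, whose fluctuations may contribute to the variance. We have not reproved those extensions, and the argument above shows that the theorem on the BH procedure does not depend on them.

\end{document}
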